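# FAST-PCA After One Fault: Self-Healing or a Wrong Answer, However Small the Fault

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient tracking owes its exactness to a conservation law that one corrupted message can break. In strongly convex problems, the resulting error is proportional to the fault. This paper asks what a single fault does to FAST-PCA, the gradient-tracking version of Krasulina's method for distributed principal component analysis (PCA). We show that the direction of the fault decides the outcome, however small the fault is. The algorithm can heal itself, generically at rate $1/t$. It can also converge linearly to a wrong vector, which solves a PCA problem constrained to a half-space. For small step sizes, the first component converges to this constrained solution whenever its variance exceeds $(\lambda_1+\lambda_2)/2$, and this threshold is sharp for every covariance matrix with $\lambda_1>\lambda_2$. An arbitrarily small fault can therefore leave any angular error below $45^\circ$. With $K$ components in high dimension, exactness survives one small Gaussian fault with probability approaching $2^{-K}$.

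## I. Introduction

Principal component analysis compresses data and decorrelates its features by projecting onto the leading eigenvectors of a covariance matrix. When the samples are spread over a network without a server, these eigenvectors must be computed from messages between neighbors. Messages get rounded, lost and corrupted, so it matters how an algorithm responds when one of them is wrong.

FAST-PCA, proposed by Gang and Bajwa [1], combines two ingredients. The first is Krasulina's update [2], which is scale invariant and leaves the length of the iterate free. The second is gradient tracking [3], [4], which keeps the sum of the nodes' trackers equal to the sum of their local updates. Neither the length nor this identity is restored after a disturbance. We ask how these two properties interact: *where does FAST-PCA go if a tracker is perturbed once, by a tiny amount?*

The fault turns out to drive the length of the iterate. If the length grows, the fault is diluted. If it shrinks, the fault is magnified until it is comparable to the iterate itself.

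### A. Relation to Prior Work

The guarantees for FAST-PCA [1], DeEPCA [5] and the recent accelerated decentralized method of [6] concern networks that deliver messages correctly. The analyses of noisy power methods in [6], [7] allow perturbations, and their final errors vanish with the size of the perturbation.

The closest work concerns the fragility of gradient tracking in convex optimization. Bin et al. [8] explain why its initialization cannot be dropped. Pu [10] and Bin, Notarnicola and Parisini [9] show that persistent disturbances accumulate in the tracker. Donato Ridgley, Freeman and Lynch [11] observe that such methods do not recover from faults, and they design *self-healing* methods that do. In the strongly convex setting, a single fault $b$ changes the limiting equation to $\nabla F(x)+b=0$, so it moves the limit by $\Theta(\|b\|)$. FAST-PCA departs from this picture in both directions: it can recover completely, and it can retain an error that does not tend to zero with $b$. To our knowledge, neither behavior has been described before.

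Several of our tools are borrowed. That the norm of an iterate acts as an inverse gain is familiar from scale-invariant learning [12]. The secular equation in Lemma 1 is classical [13]. Lemma 2 uses a change of variables of the kind found in [14], and Lemma 5 is an elementary center-manifold approximation [15].

### B. Our Contributions

1. For the first component, we prove that a small fault leads to healing at rate $1/t$, healing at rate $t^{-1/2}$, or linear convergence to a wrong vector, according to a sign (Theorem 2). The third case requires an explicit condition on the fault's direction. All step sizes allowed in [1] are covered.
2. For small step sizes, we replace that condition by a sharp one (Theorem 3). The key is an explicit Lyapunov function built from Bessel functions and valid in every dimension.
3. We treat a fault that affects all $K$ components (Theorem 4) and obtain the survival probability $2^{-K}$ (Corollary 1).

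### C. Notation and Organization

We write $\hat x=x/\|x\|$, with $\hat 0=0$. The superscript $(t)$ is an iteration index and $+$ denotes the next iterate. A stacked vector $x=(x_1,\dots,x_M)$ has mean $\bar x$ and norm $\|x\|^2=M^{-1}\sum_i\|x_i\|^2$. The stack of $M$ copies of $m$ is $\mathbf 1m$, and $Px=x-\mathbf 1\bar x$. Matrices of size $M\times M$ act on the node index, and $\dagger$ denotes the pseudoinverse.

Section II describes the problem, and Section III gives the algorithm and the fault model. Section IV contains the analysis. Section V gives examples and a remedy, and Section VI concludes. The lemmas are proved in the appendices.

## II. Problem Description

Node $i\in\{1,\dots,M\}$ holds a positive semidefinite matrix $C_i\in\mathbb R^{d\times d}$. The global covariance $C=\sum_iC_i$ has orthonormal eigenvectors $q_j$ and eigenvalues
$$\lambda_1>\dots>\lambda_K>\lambda_{K+1}\ge\dots\ge\lambda_d\ge0 .$$
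Every node wants $\pm q_1,\dots,\pm q_K$. Put $\Delta_k=\lambda_k-\lambda_{k+1}$ and $\kappa=\lambda_1/\min_{k\le K}\Delta_k$.

The network has a symmetric doubly stochastic weight matrix $W$ whose second largest eigenvalue modulus is $\beta<1$. Put $L=(I-W)/2$ and $\gamma=(1-\beta)/2$. The nonzero eigenvalues of $L$ lie in $[\gamma,1]$.

For $b\in\mathbb R^d$, write $b_j=q_j^Tb$. The problem that the faulty algorithm will be shown to solve is
$$\mu(b)=\max\{u^TCu:\ \|u\|=1,\ q_1^Tu\ge0,\ b^Tu\ge0\}.\tag{1}$$
The constraint $q_1^Tu\ge0$ fixes the sign of $u$. The maximizer $u(b)$ depends only on the direction of $b$, and it equals $q_1$ exactly when $b_1\ge0$.

**Lemma 1.** *Let $b_1<0$ and $\psi(r)=\sum_{j>1}b_j^2/(\lambda_1-\lambda_j-r)$. Suppose $r_0\in(0,\Delta_1)$ satisfies $r_0\psi(r_0)=b_1^2$. Then $\mu(b)=\lambda_1-r_0$, the vector $x^*=(\mu(b)I-C)^{-1}b$ is orthogonal to $b$, and $\hat x^*$ is the unique maximizer of (1). Such an $r_0$ exists whenever $\mu(b)>\lambda_2$.*

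The proof is in Appendix A. We call $b$ **$k$-flat** if
$$\frac{b_k^2}{\Delta_k}+\sum_{j<k}\frac{\lambda_jb_j^2}{\lambda_k^2}\le\frac{Q}{100},\qquad Q:=\sum_{j>k}\frac{b_j^2}{\lambda_k-\lambda_j}.\tag{2}$$
This says that $b$ lies mostly outside the leading $k$ directions, as a typical vector in high dimension does.

## III. The Algorithm and the Fault Model

For each column $k\le K$, node $i$ stores an estimate $x_{i,k}$ and a tracker $s_{i,k}$. Its pseudo-gradient is
$$h_{i,k}=C_ix_{i,k}-\sum_{p\le k}\hat x_{i,p}\hat x_{i,p}^TC_ix_{i,k}.$$
In stacked form, FAST-PCA [1] is
$$x_k^+=(I-L)x_k+\alpha s_k,\qquad s_k^+=(I-L)s_k+h_k^+-h_k,\tag{3}$$
and its outputs are the vectors $\hat x_{i,k}$. Throughout, $\tau=\alpha/M$ and
$$\eta:=\frac{\alpha\lambda_1}{\gamma}\le\frac1{100\sqrt\kappa}.\tag{4}$$
This follows from the condition $\alpha<(1-\beta)^2/[81(K+5)(K+6)\kappa\lambda_1]$ of [1].

Two properties of (3) are immediate. First, it is *homogeneous*: multiplying one column $(x_k,s_k)$ by a positive constant commutes with the iteration. Second, it conserves the *defect* $\sum_i(s_{i,k}-h_{i,k})$, which the usual initialization sets to zero.

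A *nominal run* has zero defect and nonzero estimates, and it converges to $x_k=\mathbf 1c_kq_k$, $s_k=0$. We choose the signs of the eigenvectors so that $c_k>0$. This is the successful behavior described in [1]. We take such a run as given and use no theorem of [1].

A *fault* adds $\varepsilon f_{i,k}$ to $s_{i,k}$ at one iteration $t_0$. A single node may be the only one affected. Afterwards (3) is executed exactly, with defect $\varepsilon f_k$, where $f_k=\sum_if_{i,k}$. A statement holds **for small faults** if, given the nominal run and the vectors $f_{i,k}$, there is $\varepsilon_0>0$ such that it holds for all $t_0$ and all $0<\varepsilon<\varepsilon_0$.

For small faults, the run visits any prescribed ball around the nominal limit at some time $t\ge t_0$. For all large $t_0$ this happens at $t_0$ itself, and for the finitely many other values it follows by continuity. In the proofs we restart the clock at this visit. The initial state can thus be taken as close to the nominal limit as needed.

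## IV. Convergence Analysis

We first study one column under exact deflation, and then the algorithm itself.

### A. Auxiliary Result

Fix $k$, and let $\Delta=\Delta_k$ and $\Pi=\sum_{p<k}q_pq_p^T$. The *idealized column* is the iteration (3), with defect $b$, for the functions
$$h_i(x)=(I-\Pi)C_ix-(\hat x^TC_i\hat x)x,\qquad h=\sum_ih_i .$$
For $k=1$ it is exactly the first column of FAST-PCA. Let $m=\bar x$ and $\phi_i=h_i(x_i)-h_i(m)$. We measure disagreement by
$$n=2M\lambda_1\big(\|Px\|^2+\|2\alpha L^\dagger(s-\phi)\|^2\big)^{1/2}.$$

**Lemma 2.** *The functions $h_i$ and $h$ are $2\lambda_1$-Lipschitz. With $\gamma'=2\gamma/5$,*
$$m^+=m+\tau(h(m)+b+e),\quad\|e\|\le n,\qquad n^+\le(1-\gamma')n+20\gamma'\eta^2\|h(m)+b\|.$$

The proof is in Appendix B. For fixed parameters, the Lipschitz bound makes $n$ comparable to $\|Px\|+\|Ps\|$.

Write $m=aq_k+v$ and $b=b_kq_k+w$, with $v,w\perp q_k$. Define $A,B,H$ on $q_k^\perp$ to be diagonal in the eigenbasis. For $j>k$, all three have entry $\lambda_k-\lambda_j$. For $j<k$, their entries are $\lambda_k-\lambda_j$, $\lambda_k$ and $\lambda_j$, respectively. Put $\|v\|_*^2=v^THv/\Delta$. Then
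$$h(m)+b=(ra+b_k)q_k-(B-rI)v+w,\qquad r=r(a,v)=\frac{v^TAv}{a^2+\|v\|^2}.\tag{5}$$

Given a reference value $r_0\in[0,\Delta)$, define
$$v_0=(B-r_0I)^{-1}w,\qquad \ell=\|v_0\|_*,\qquad\varphi(a)=a\,r(a,v_0)+b_k,$$
$$E=\max\{\Delta\|v-v_0\|_*,\ 25\sqrt\kappa\,n\},\qquad\chi=\max\{0,\ E-|\varphi(a)|/2\}.$$
Call $a>0$ *admissible* if
$$a\ge6\ell,\qquad|\varphi(a)|\le\Delta a/36,\qquad\ell\,|r(a,v_0)-r_0|\le0.35|\varphi(a)|.$$
The next lemma, proved in Appendix C, reduces the whole network to a scalar recursion.

**Lemma 3.** *If $a$ is admissible and $\chi\le\Delta a/200$, then*
$$|a^+-a-\tau\varphi(a)|\le\tau\Big(\frac{|\varphi(a)|}4+\frac\chi2\Big),\qquad\chi^+\le\Big(1-\frac{\tau\Delta}{10}\Big)\chi.\tag{6}$$
*Moreover, $a^+\ge0.999a$ and $\chi^+\le\Delta a^+/200$.*

While the lemma applies, the terms $\tau\chi/2$ sum to at most $5\chi^{(0)}/\Delta\le a^{(0)}/40$.

**Theorem 1.** *The idealized column has the following properties.*

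*(a) Suppose $b=0$, or $k=1$ and $b_1\ge0$. Take $r_0=0$, and assume $a^{(0)}>18\ell+144b_k/\Delta$ and $E^{(0)}\le\Delta a^{(0)}/200$. Then $a^{(t)}\ge a^{(0)}/2$ for all $t$, and:*

- *if $b=0$, then $E^{(t)}\le(1-\tau\Delta/10)^tE^{(0)}$;*
- *if $b_1>0$, then $\max_i\|\hat x_i^{(t)}-q_1\|=O(1/t)$, and this order is exact when $b$ is 1-flat;*
- *if $b_1=0$ and $b\ne0$, then this error is $\Theta(t^{-1/2})$.*

*(b) Suppose $b$ is $k$-flat and $b_k<0$. There are $r_0\in(0,\Delta/98]$ and $x^*=a^*q_k+v_0$, depending only on $C$ and $b$, with $v_0\neq0$ and $h(x^*)+b=0$. The set $\mathcal D=\{a\ge6\ell,\ \chi\le\Delta a/200\}$ is a neighborhood of the fixed point $(\mathbf 1x^*,0)$. All states in $\mathcal D$ converge linearly to it, uniformly on compact subsets.*

*Proof.* (a) Here $r(a,v_0)\ge0$. For $a\ge a^{(0)}/2$ we have $a\ge9\ell$ and
$$0\le\varphi(a)\le\frac{\Delta a}{81}+\frac{\Delta a}{72},\qquad \ell\,r(a,v_0)\le\frac{\varphi(a)}9 ,$$
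so $a$ is admissible. By (6), $a^+\ge a-\tau\chi/2$. Induction shows that $a^{(t)}\ge a^{(0)}/2$ and that (6) holds forever.

If $b=0$, then $\varphi=0$ and $\chi=E$. If $b_1>0$, then $\varphi$ is bounded above and below by positive constants. Hence $a^{(t)}=\Theta(t)$ while $E$ stays bounded. For 1-flat $b$ we also have $\limsup\|v-v_0\|_*\le b_1/(2\Delta)\le\ell/20$, so $v$ eventually stays away from zero. If $b_1=0$ and $b\ne0$, then $\varphi(a)=\Theta(1/a)$. Hence $a^{(t)}=\Theta(\sqrt t)$ and $E\to0$, so $x_i-aq_1\to v_0\ne0$.

(b) For $0\le r\le\Delta/98$, let
$$\psi(r)=\sum_{j>k}\frac{b_j^2}{\lambda_k-\lambda_j-r}-\sum_{j<k}\frac{(\lambda_j-\lambda_k+r)b_j^2}{(\lambda_k-r)^2}.$$
Flatness gives $\psi(r)\ge0.98Q$ and $b_k^2\le\Delta Q/100$. So $r\psi(r)=b_k^2$ has a smallest root $r_0\in(0,\Delta/98]$. Put $a^*=-b_k/r_0$. Since $\psi(r_0)=v_0^T(A-r_0I)v_0$, we get $r(a^*,v_0)=r_0$. Thus $\varphi(a^*)=0$ and $h(x^*)+b=0$.

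Split $\Delta\ell^2=v_0^THv_0$ into the parts $S_+$ and $S_-$ coming from $j>k$ and $j<k$. Then $S_+\ge Q$ and $S_-\le0.011Q$. Consequently,
$$S:=v_0^TAv_0\ge S_+-S_-\ge0.9\Delta\ell^2,\qquad|b_k|\le\Delta\ell/10,\qquad(a^*)^2\ge S/r_0-\ell^2\ge87\ell^2 .$$
In particular, $\mathcal D$ is a neighborhood of the fixed point.

On $a\ge6\ell$, both $r(a,v_0)$ and $\varphi(a)$ have negative derivatives, and
$$\frac{\ell\,|\partial_ar(a,v_0)|}{|\varphi'(a)|}=\frac{2a\ell}{a^2-\|v_0\|^2}\le\frac{12}{35}.$$
Integrating from $a^*$ gives the third admissibility condition. The second holds because the two terms of $\varphi$ have opposite signs and magnitudes at most $\Delta a/36$. So every $a\ge6\ell$ is admissible.

The set $\mathcal D$ is invariant. If $a>7\ell$, then $a^+\ge0.999a>6\ell$. If $a\le7\ell$, then
$$\varphi(a)\ge\Big(\frac{0.9\cdot7}{50}-0.1\Big)\Delta\ell=0.026\Delta\ell,\qquad\chi\le0.035\Delta\ell,$$
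and (6) gives $a^+\ge a$.

Finally, $\tau|\varphi'|\le1$, so (6) yields
$$|a^+-a^*|\le|a-a^*|-\tfrac34\tau|\varphi(a)|+\tau\chi/2 .$$
Thus $a$ stays bounded. On a bounded interval, $|\varphi(a)|\ge c|a-a^*|$ for some $c>0$. Hence $a-a^*$ and $E\le\chi+|\varphi(a)|/2$ decay geometrically, uniformly over compact sets of initial states. ∎

### B. Analysis of FAST-PCA After a Fault

***Case I: the first component.*** Write $f=f_1$.

**Theorem 2.** *For small faults, the outputs $\hat x_{i,1}^{(t)}$ behave as follows.*

1. *If $q_1^Tf>0$, they converge to $q_1$ with maximum error $O(1/t)$. This order is exact if $f$ is 1-flat.*
2. *If $q_1^Tf=0$ and $f\ne0$, they converge to $q_1$ with maximum error $\Theta(t^{-1/2})$.*
3. *If $q_1^Tf<0$ and $f$ is 1-flat, they converge linearly to $u(f)\ne\pm q_1$.*

*Proof.* Take $b=\varepsilon f$, so that $\ell$ and $b_1$ are $O(\varepsilon)$. By Section III, we may assume that $a^{(0)}$ is close to $c_1$ and that $E^{(0)}$ is small. Theorem 1 then applies. In the third case, Lemma 1 identifies $\hat x^*$ with $u(\varepsilon f)=u(f)$. ∎

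In all three cases the limit solves (1). To find how far this persists without flatness, consider the flow
$$\dot x=h(x)+b=Cx-(\hat x^TC\hat x)x+b,\tag{7}$$
in continuous time $T$. Along it, $\frac{d}{dT}\|x\|=b^T\hat x$. So $1/\|x\|$ acts as a Lagrange multiplier that grows while the constraint $b^T\hat x\ge0$ is violated.

For $b_1<0$ we distinguish two situations:

- **(A)** $\mu(b)>(\lambda_1+\lambda_2)/2$.
- **(B)** $\mu(b)<(\lambda_1+\lambda_2)/2$, and $w=b-b_1q_1$ is a nonzero eigenvector for $\lambda_2$.

**Lemma 4.** *Let $x=aq_1+v$ solve (7) on $\mathbb R$. Suppose that, as $T\to-\infty$, $a\to+\infty$ and $v$ stays bounded.*

*Under (A), $x(T)$ converges as $T\to\infty$ to the vector $x^*$ of Lemma 1, and all eigenvalues of $Dh(x^*)$ have negative real part. Under (B), $a\to-\infty$ and $v/a\to0$ as $T\to\infty$.*

The proof is in Appendix D.

**Theorem 3.** *Fix the data, the network and $f$ with $q_1^Tf<0$. There is $\alpha_0>0$ such that, for each $\alpha\le\alpha_0$ and each nominal run, the following holds for small faults. If $f$ satisfies (A), the outputs $\hat x_{i,1}^{(t)}$ converge linearly to $u(f)$. If $f$ satisfies (B), they converge to $-q_1$ at rate $O(1/t)$.*

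*Proof.* Divide the column by $\varepsilon$, so that $b=f$, and take $r_0=0$. Suppose the theorem fails. Then there is a sequence of runs violating the conclusion, with $\alpha\to0$, $a^{(0)}\to\infty$ and $\chi^{(0)}\le\Delta a^{(0)}/200$.

Choose $a_1$, independent of $\alpha$, such that every $a\ge a_1$ is admissible and satisfies $b_1\le\varphi(a)\le b_1/2$. Let $t_*=\lceil a^{(0)}/(4\tau|b_1|)\rceil$. Far enough along the sequence, (6) gives $a^{(t)}\ge a^{(0)}/2$ for $t\le t_*$, and
$$\chi^{(t_*)}\le\Delta a^{(0)}\exp\!\big(-\Delta a^{(0)}/(40|b_1|)\big)\le|b_1|/4 .$$
Let $t_1$ be the first time at which $a<a_1$. For $t_*\le t<t_1$,
$$E\le|b_1|,\qquad\tau|b_1|/4\le a-a^+\le2\tau|b_1|.\tag{8}$$
Thus $t_1$ is finite and $\tau(t_1-t_*)\to\infty$.

Interpolate $m^{(t)}$ linearly in the time $T=\tau(t-t_1)$. By (8) and Lemma 2, $m$ and $n$ are bounded on bounded $T$-intervals, uniformly along the sequence. Since $\eta\to0$ and $\gamma'$ is fixed, Lemma 2 also gives $n\to0$ uniformly on such intervals. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a solution of (7). By (8), this solution satisfies the hypothesis of Lemma 4.

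Under (A), choose an inner product in which $\langle y,Dh(x^*)y\rangle'\le-3c\|y\|'^2$ for some $c>0$. For small $\alpha$, and for $y=m-x^*$ in a small ball independent of $\alpha$, Lemma 2 gives
$$\|y^+\|'\le(1-2c\tau)\|y\|'+O(\tau)n,\qquad n^+\le(1-\gamma')n+O(\tau^2)\|y\|'.$$
So $\|y\|'+n$ contracts by the factor $1-c\tau$ once it falls below a fixed level. The runs far along the subsequence do fall below that level. They therefore converge linearly to $x^*$, a contradiction.

Under (B), replace $q_1$ by $-q_1$, so that $b_1>0$. At a sufficiently large fixed $T$, the runs far along the subsequence satisfy the hypotheses of Theorem 1(a). This is again a contradiction. ∎

***Case II: all $K$ components.*** A healing column has error of order $1/t$. This error is not summable, so it could affect the lengths of the later columns. The next lemma, proved in Appendix E, shows that the coupling is weak.

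Consider the first $k$ columns, and assume $q_p^Tf_p\ne0$ for $p\le k$. Define
$$a_p=q_p^T\bar x_p,\qquad\delta_p=\frac{\tau\varepsilon\,q_p^Tf_p}{a_p},\qquad\zeta_p=\Big(\frac{x_p}{a_p}-\mathbf 1q_p,\ \frac{Ps_p}{a_p}\Big).$$
Let $\zeta=(\zeta_p)_{p\le k}$, $\|\delta\|=\max_{p\le k}|\delta_p|$ and $\iota=\|\zeta^{(0)}\|+\|\delta^{(0)}\|$.

**Lemma 5.** *There are $c>0$, $\nu\in(0,1)$ and $\bar\delta\in(0,1/8]$, independent of $\varepsilon\ge0$, with the following property. If $\iota\le\bar\delta$ and $\|\delta\|\le\bar\delta$ at times $0,\dots,t$, then*
$$\|\zeta^{(t)}\|\le c\big(\iota\nu^t+\|\delta^{(t)}\|\big),\qquad\Big|\frac{a_p^{(t+1)}}{a_p^{(t)}}-1-\delta_p^{(t)}\Big|\le\frac{\|\delta^{(t)}\|}{100}+c\iota\nu^t.\tag{9}$$

**Theorem 4.** *The following hold for small faults.*

*(a) If $q_p^Tf_p>0$ for all $p\le k$, then $\hat x_{i,p}^{(t)}\to q_p$ at rate $O(1/t)$ for all $i$ and all $p\le k$.*

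*(b) Suppose $q_p^Tf_p>0$ for $p<k$, while $q_k^Tf_k<0$ and $f_k$ is $k$-flat. Then $\hat x_{i,k}^{(t)}\to\hat x^*\ne\pm q_k$ for all $i$, where $x^*$ is given by Theorem 1(b) with $b=f_k$. This limit is independent of $\varepsilon$, $t_0$, $\alpha$, the network and the division of the data.*

*Proof.* Put $\epsilon_t=c\iota\nu^t$. We may assume $\iota\le\bar\delta/2$ and $\sum_t\epsilon_t\le1/4$.

(a) Let $Y=1/\|\delta\|$. Each $1/\delta_p$ is proportional to $a_p$, so (9) gives
$$1/\delta_p^+\ge1+(1-0.01/Y-\epsilon_t)/\delta_p\ge(1-\epsilon_t)Y+0.99 .$$
Hence $Y^{(t)}\ge(Y^{(0)}+t)/2$. The lemma therefore applies forever, and it gives $\|\zeta^{(t)}\|=O(1/t)$.

(b) The case $k=1$ is Theorem 2. For $k>1$, apply (a) to the first $k-1$ columns, which do not depend on column $k$. For $p<k$,
$$0<\delta_p^{(t)}\le\frac2{Y_0+t},\qquad\|\zeta_p^{(t)}\|=O\Big(\nu_1^t+\frac1{Y_0+t}\Big).\tag{10}$$
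Here $\nu_1<1$, the constants are independent of $\varepsilon$, and $Y_0\to\infty$ as $\varepsilon\to0$.

Fix a small $\delta_*\le\bar\delta/2$ and put $Z=1/|\delta_k|$. While $|\delta_k|<\delta_*$, (9) and (10) give
$$Z/2\le Z^+\le\Big(1+\frac{0.02}{Y_0+t}+\epsilon_t\Big)Z-0.99 .$$
The partial products of the bracketed factors are $O(t^{0.02})$, so their reciprocals have a divergent sum. If the upper inequality held forever, $Z$ would become negative. There is thus a first time $t_1$ with $|\delta_k|\ge\delta_*$. The lower inequality shows that $|\delta_k^{(t_1)}|\le2\delta_*$ and that $t_1\to\infty$ as $\varepsilon\to0$. For small $\varepsilon$, (9) gives $\|\zeta^{(t_1)}\|\le3c\delta_*$.

Divide column $k$ by $\varepsilon$. Its defect is then $f_k$, and we use $(x_k,Ps_k)$ as its state. At time $t_1$,
$$\frac{\tau|q_k^Tf_k|}{2\delta_*}\le a\le\frac{\tau|q_k^Tf_k|}{\delta_*},\qquad E/a=O(\delta_*).$$
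If $\delta_*$ is small enough, this state lies in a compact set $\mathcal K\subset\mathcal D$ independent of $\varepsilon$. Enlarge $\mathcal K$ within $\mathcal D$ to contain a ball of radius $2R$ around the fixed point.

By Theorem 1(b), some number $N$ of idealized steps maps $\mathcal K$ into the ball of radius $R$. By (10), the true steps after $t_1$ approach the idealized step uniformly on bounded sets, both as $\varepsilon\to0$ and as $t\to\infty$. The idealized step is Lipschitz. So for small $\varepsilon$, the true state lies in $\mathcal K$ at every time $t_1+jN$.

For any $R'>0$, some multiple of $N$ idealized steps maps $\mathcal K$ into the ball of radius $R'$. The true state at time $t_1+jN$ is therefore within $2R'$ of the fixed point for all large $j$. Continuity gives convergence at the intermediate times. ∎

## V. Examples and a Remedy

The examples below follow from the theorems and involve no simulation.

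### A. Faults in the Leading Plane

Let $f=-\sin\theta\,q_1+\cos\theta\,q_2$ with $|\theta|<\pi/2$. For $\theta>0$, Lemma 1 gives $u(f)=\cos\theta\,q_1+\sin\theta\,q_2$ and $\mu(f)=\lambda_1-\Delta_1\sin^2\theta$. On any network and for any division of the data, small faults have the following effect.

| Direction | Limit of the first output | Rate | Step size |
|---|---|---|---|
| $\theta<0$ | $q_1$ | $O(1/t)$ | any satisfying (4) |
| $\theta=0$ | $q_1$ | $\Theta(t^{-1/2})$ | any satisfying (4) |
| $0<\tan\theta\le0.1$ | wrong by the angle $\theta$ | linear | any satisfying (4) |
| $0<\theta<\pi/4$ | wrong by the angle $\theta$ | linear | $\alpha\le\alpha_0$ |
| $\theta>\pi/4$ | $-q_1$ | $O(1/t)$ | $\alpha\le\alpha_0$ |

The threshold $(\lambda_1+\lambda_2)/2$ therefore cannot be lowered for any $C$. If $K=1$ and $\lambda_2=\dots=\lambda_d$, the table covers almost every fault direction.

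The size of the fault determines the delay. In the third row, (6) shows that $a$ needs order $Mc_1/(\alpha\varepsilon\sin\theta)$ iterations to halve. During that time the output error is $O(\varepsilon)$ plus a geometrically decaying transient. At the wrong limit, all nodes agree and all trackers vanish, so stopping tests based on these quantities are passed. The visible symptom is that $\|x_{i,1}\|$ has fallen to order $\varepsilon$.

### B. Random Faults

**Corollary 1.** *Fix a nominal run. At one node, add $\varepsilon$ times a standard Gaussian $d\times K$ matrix to the tracker. Let $p_\varepsilon$ be the probability that $\hat x_{i,k}^{(t)}\to\pm q_k$ for all $i,k$. Then*
$$2^{-K}\le\liminf_{\varepsilon\to0}p_\varepsilon\le\limsup_{\varepsilon\to0}p_\varepsilon\le2^{-K}+2^{K/2}\Big(1+\frac1{200\kappa}\Big)^{-(d-K)/2}.$$

*Proof.* The signs of the numbers $q_k^Tf_k$ are independent and fair. They are also independent of flatness, which involves only squares. Let $U$ and $V$ be the sums of $(q_j^Tf_k)^2$ over $j\le k$ and $j>k$, respectively. Condition (2) holds if $100\kappa U\le V$. By Markov's inequality, it fails with probability at most
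$$\mathbb E e^{U/4}\,\mathbb E e^{-V/(400\kappa)}=2^{k/2}\big(1+1/(200\kappa)\big)^{-(d-k)/2}.$$
Condition on the first negative sign, if there is one, and apply Theorem 4 and Fatou's lemma. ∎

When the first column fails for a 1-flat fault, the lost variance $r_0=b_1^2/\psi(r_0)$ lies between $0.98\,b_1^2/Q$ and $b_1^2/Q$. For Gaussian faults and bounded $\kappa$, this is typically of order $\lambda_1/d$, whatever the value of $\varepsilon$.

### C. A Remedy

The cumulative-tracker idea of [10], [11] removes the phenomenon at no extra communication cost. Let the nodes transmit $z_k$ in place of $s_k$, where
$$s_k=h_k-Lz_k,\qquad z_k^+=z_k+s_k,\qquad z_k^{(0)}=0 .$$
Without faults this reproduces (3). Its defect is zero for every value of $z_k$. After a sufficiently small one-time perturbation of $(x,z)$, Lemma 5 therefore applies with $\delta=0$, and all $K$ outputs converge linearly to the correct eigenvectors.

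## VI. Conclusion

We showed that one arbitrarily small fault can make FAST-PCA solve a different problem, in which the direction of the fault enters as a half-space constraint. When the constraint is inactive, the algorithm heals. When it is active, the algorithm converges to a wrong vector, up to a threshold that is sharp for small steps.

Some cases remain open. The bound $\alpha_0$ in Theorem 3 is not explicit. Below the threshold, we classified only faults whose transverse part is an eigenvector for $\lambda_2$. For later columns, our failure result requires flatness. Repeated faults are also left for future work.

## Appendix A: Proof of Lemma 1

Use the notation of Section IV-A with $k=1$, so that $\psi(r)=w^T(B-rI)^{-1}w$. A feasible $u=aq_1+v$ satisfies $0\le|b_1|a\le w^Tv$. For $0<r<\Delta_1$, the Cauchy–Schwarz inequality gives
$$b_1^2a^2\le\psi(r)\,v^T(B-rI)v .$$
If $r\psi(r)\le b_1^2$, it follows that $ra^2\le v^T(B-rI)v$, which means $u^TCu\le\lambda_1-r$. If there is no root, this holds for all $r<\Delta_1$, so $\mu(b)\le\lambda_2$.

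At a root, $x^*=-(b_1/r_0)q_1+(B-r_0I)^{-1}w$ satisfies $b^Tx^*=0$ and $((\lambda_1-r_0)I-C)x^*=b$. So $\hat x^*$ is feasible and attains $\lambda_1-r_0$. Equality in the bound forces $a>0$, $b^Tu=0$ and $v\parallel(B-r_0I)^{-1}w$. These conditions determine $u$. ∎

## Appendix B: Proof of Lemma 2

Away from zero,
$$Dh_i(x)=(I-2\hat x\hat x^T)\big(C_i-(\hat x^TC_i\hat x)I\big)-\Pi C_i .\tag{11}$$
The first factor is a reflection and $0\preceq C_i\preceq\lambda_1I$, so the norm is at most $2\lambda_1$. The same holds for $h$. Averaging (3) gives the recursion for $m$, with $e=\sum_i\phi_i$ and $\|e\|\le2M\lambda_1\|Px\|\le n$.

Put $y=Px$, $y'=2\alpha L^\dagger(s-\phi)$ and $g_i=h_i(m^+)-h_i(m)$. Then (3) becomes
$$y^+=(I-L)y+\tfrac12Ly'+\alpha P\phi,\qquad y'^+=(I-L)y'-2\alpha P\phi+2\alpha L^\dagger g .$$
On an eigenspace of $L$ with eigenvalue $l\in[\gamma,1]$, the linear part has norm at most $(1-l)+l/2\le1-\gamma/2$. The terms in $\phi$ have joint norm at most $2\sqrt5\,\eta\gamma\|y\|$. The term in $g$ has norm at most $4\eta\tau(\|h(m)+b\|+n)$. Therefore
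$$n^+\le\big(1-\gamma/2+2\sqrt5\,\eta\gamma+8\eta^2\gamma\big)n+8\eta^2\gamma\|h(m)+b\|.$$
The claim follows from $\eta\le0.01$. ∎

## Appendix C: Proof of Lemma 3

The definitions give
$$\|v\|\le\|v\|_*\le\sqrt\kappa\|v\|,\qquad|v^TAv'|\le\Delta\|v\|_*\|v'\|_*,$$
$$\|Bv\|\le\sqrt\kappa\,\Delta\|v\|_*,\qquad\|(I-\tau B)v\|_*\le(1-\tau\Delta)\|v\|_* .$$
Also $\tau\Delta\le\gamma/100$. Let $U=\chi+|\varphi(a)|/2$. Then $E\le U\le0.019\Delta a$ and $|\varphi(a)|\le2U$. Both $v$ and $v_0$ lie in the ball $\|\cdot\|_*\le a/5$. On this ball $|r|\le\Delta/25$, and
$$|D_vr[y]|=\frac{2|v^T(A-rI)y|}{a^2+\|v\|^2}\le\frac{0.42\Delta\|y\|_*}{a}.$$
Hence $a|r(a,v)-r(a,v_0)|\le0.42U$, and
$$\|rv-r_0v_0\|_*\le U/25+0.42U/6+0.35|\varphi(a)|\le0.81U .$$

By (5), Lemma 2 and $\sqrt\kappa\,n\le0.04U$,
$$|a^+-a-\tau\varphi(a)|\le0.46\tau U .$$
This proves the first inequality in (6). It also gives $|a^+-a|\le2.46\tau U\le\tau\Delta a/20$, so $a^+\ge0.999a$.

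The transverse part of (5) is $-B(v-v_0)+(rv-r_0v_0)$. Therefore
$$\Delta\|v^+-v_0\|_*\le(1-\tau\Delta)U+0.85\tau\Delta U,\qquad\|h(m)+b\|\le5\sqrt\kappa\,U .$$
Lemma 2 and (4) now give $25\sqrt\kappa\,n^+\le(1-3\gamma'/4)U$. Thus $E^+\le(1-0.15\tau\Delta)U$.

Between $a$ and $a^+$ we have $|\varphi'|\le\Delta\ell^2/(0.999a)^2\le\Delta/35$. So $|\varphi(a^+)|\ge|\varphi(a)|-0.08\tau\Delta U$, and
$$E^+-|\varphi(a^+)|/2\le\chi-0.11\tau\Delta U\le(1-\tau\Delta/10)\chi .$$
This proves the second inequality in (6). Since $a^+\ge(1-\tau\Delta/20)a$, it also gives $\chi^+\le\Delta a^+/200$. ∎

## Appendix D: Proof of Lemma 4

Lemma 1 applies in both cases. Under (B), the root is $r_0=\Delta_1b_1^2/\|b\|^2$. Rescale $x$ and $b$ together so that $u:=x^*$ is a unit vector. Put $\mu=\mu(b)$ and $D=\mu I-C$. Then $Du=b$ and $u^TDu=0$.

Write $x=\xi u+y$ with $y\perp u$, and let $\rho=\|x\|$. Equation (7) reads $\dot x=-Dx+(x^TDx)x/\rho^2+b$, where $x^TDx=2\xi b^Tx+y^TDy$. Hence
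$$\rho\dot\rho=b^Tx,\qquad\dot\xi=\Big(\frac{2\xi^2}\rho-\rho\Big)\dot\rho+g,\qquad g:=\frac{\xi\,y^TDy}{\rho^2}.\tag{12}$$
Without $g$, this is a Riccati equation for $\xi$ as a function of $\rho$. Its first integral will be our Lyapunov function.

Let $\mathsf I_j,\mathsf K_j$ be the modified Bessel functions. They are positive and satisfy [17]
$$\mathsf I_0'=\mathsf I_1,\quad\mathsf K_0'=-\mathsf K_1,\quad(s\mathsf I_1)'=s\mathsf I_0,\quad(s\mathsf K_1)'=-s\mathsf K_0,\quad\mathsf I_0\mathsf K_1+\mathsf I_1\mathsf K_0=1/s .$$
The ratio $\mathsf K_1/\mathsf K_0$ exceeds $1$, tends to $1$ at infinity and tends to infinity at zero. At infinity, $\mathsf K_j\to0$ and $\mathsf I_j\to\infty$.

Evaluate these functions at $s=\sqrt2\rho$. On $\{\xi>0\}$, define
$$F=\sqrt2\,\xi\mathsf K_0-\rho\mathsf K_1,\qquad G=\sqrt2\,\xi\mathsf I_0+\rho\mathsf I_1,\qquad\Lambda=F/G .$$
From (12),
$$\dot F=\frac{2\xi\dot\rho}\rho F+\sqrt2\,\mathsf K_0g,\qquad\dot G=\frac{2\xi\dot\rho}\rho G+\sqrt2\,\mathsf I_0g .$$
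Since $\mathsf K_0G-\mathsf I_0F=1/\sqrt2$, we obtain
$$\dot\Lambda=\frac{\xi\,y^TDy}{\rho^2G^2}.\tag{13}$$
Also, $|\Lambda|\le(\sqrt2\mathsf K_0+\mathsf K_1)/\mathsf I_1\to0$ as $\rho\to\infty$.

We use LaSalle's principle [16]: if a forward orbit stays in a compact subset of $\{\xi>0\}$ and $\Lambda$ is monotone along it, then its limit set is invariant and $\dot\Lambda=0$ there. On the ray $y=0$, $\xi>0$, the vector field equals $(1-\rho)b$. The only nonempty invariant subset of this ray is therefore $\{u\}$.

*Under (A).* For a unit vector $y\perp u$, the trace of $C$ on $\operatorname{span}(u,y)$ is at most $\lambda_1+\lambda_2$. So $y^TDy\ge2\mu-\lambda_1-\lambda_2>0$, and $\Lambda$ is nondecreasing.

Next, $\mu\le\lambda_2+\Delta_1(q_1^Tu)^2$ gives $q_1^Tu>1/\sqrt2$. As $T\to-\infty$, we have $\rho\to\infty$ and $\xi/\rho\to q_1^Tu$. Thus $\Lambda>0$ at some time.

For $c>0$, the set $\{\xi>0,\ \Lambda\ge c\}$ is compact. Indeed, $\rho$ is bounded above on it, and $F>0$ forces both $\xi/\rho>1/\sqrt2$ and $\mathsf K_1/\mathsf K_0<\sqrt2$. The latter bounds $\rho$ away from zero. LaSalle's principle and (13) now give $x\to u$.

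By (11), $J=Dh(u)=-(I-2uu^T)D$. Hence
$$(\xi u+y)^TJ(\xi u+y)=-y^TDy,\qquad Ju=-b .$$
A complex eigenvector whose eigenvalue has nonnegative real part must therefore be a multiple of $u$. But $u$ is not an eigenvector of $J$, because $b\perp u$ and $b\ne0$.

*Under (B).* Choose $q_2=w/\|w\|$. As $T\to-\infty$, $r\to0$ and $v$ is bounded. Variation of constants in $\dot v=-(B-rI)v+w$ gives $v=v_2q_2$, with
$$v_2(T)=\|w\|\int_{-\infty}^T\exp\Big(\int_{T'}^T(r-\Delta_1)\Big)\,dT'\ge\frac{\|w\|}{\Delta_1}.$$
So the orbit lies in $\operatorname{span}(q_1,q_2)$. In this plane $y^TDy=(2\mu-\lambda_1-\lambda_2)\|y\|^2$, with a negative coefficient. Both coordinates of $u$ are positive, and $q_1^Tu<1/\sqrt2$.

Suppose $a\ge0$ forever. Then $\xi$ is bounded away from zero. The function $\Lambda$ is negative at early times and nonincreasing, so the forward orbit is bounded. By LaSalle's principle it converges to $u$. But in this plane $J$ has trace $\lambda_1+\lambda_2-2\mu>0$ and determinant $\|b\|^2>0$. Thus $u$ is a repeller, a contradiction.

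So $a$ becomes negative. From then on $\dot a=ra+b_1\le b_1$, and
$$\frac{d}{dT}\frac{v_2}{|a|}\le-\Delta_1\frac{v_2}{|a|}+\frac{\|w\|}{|a|}.$$
Hence $a\to-\infty$ and $v/a\to0$. ∎

## Appendix E: Proof of Lemma 5

The defect of column $p$, divided by $a_p$, is $\delta_pf_p/(\tau q_p^Tf_p)$. By homogeneity, $(\zeta,\delta)$ therefore evolves under a map that is smooth near zero and independent of $\varepsilon$:
$$\zeta^+=G\zeta+G'\delta+O(\|\zeta\|^2+\|\delta\|^2),\qquad\delta_p^+=\delta_p\big(1+O(\|\zeta\|+\|\delta\|)\big).$$
The matrix $G$ is block triangular. Its diagonal blocks are the linearizations of the idealized columns with zero defect. For such a column, Theorem 1(a) bounds $\|\zeta_p^{(t)}\|/\|\zeta_p^{(0)}\|$ by a geometrically decaying sequence near zero. Differentiating the $t$-step map at zero shows that $G$ has spectral radius below $1$.

Let $\zeta'=\zeta-(I-G)^{-1}G'\delta$. Then $\zeta'^+=G\zeta'+O(\|\zeta'\|^2+\|\delta\|^2)$. In a suitable norm and a small neighborhood of zero, there are $\nu<1$ and $c_0$ with
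$$\|\zeta'^+\|\le\nu\|\zeta'\|+c_0\|\delta\|^2,\qquad\|\delta^+\|^2\ge\tfrac{1+\nu}2\|\delta\|^2 .$$
By induction,
$$\|\zeta'^{(t)}\|\le\nu^t\|\zeta'^{(0)}\|+\frac{2c_0}{1-\nu}\|\delta^{(t)}\|^2.\tag{14}$$
For small $\bar\delta$, this keeps the orbit in the neighborhood and proves the first part of (9). Moreover,
$$a_p^+/a_p-1=\sigma_p+O(\|\zeta'\|+\|\delta\|^2),\tag{15}$$
where $\sigma_p$ is the linear part of $a_p^+/a_p-1$ at $\zeta=(I-G)^{-1}G'\delta$. This point is the stationary solution of the linearized recursion with $\delta$ fixed.

To compute $\sigma_p$, write $x_p/a_p=\mathbf 1q_p+y_p$ and $s_p/a_p=\tilde s_p$. Put $g_i^{lp}=q_l^TC_iq_p$, so that $\sum_ig_i^{lp}=0$ for $l\ne p$. At the exact solution, $h_{i,p}=\sum_{l>p}g_i^{lp}q_l$. The stationary linearization of (3) is
$$\sigma_p\mathbf 1q_p+Ly_p=\alpha\tilde s_p,\qquad L\tilde s_p=\sigma_p\sum_{l>p}g^{lp}q_l .$$
Thus $Py_p=\alpha\sigma_p\sum_{l>p}(L^\dagger)^2g^{lp}q_l$.

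Average the first equation, take its $q_p$-component and use the definition of the defect. Linearizing $q_p^Th_{i,p}$ gives
$$\sigma_p=\delta_p-\tau\sum_i\Big(\sum_{l\ne p}g_i^{lp}\,q_l^Ty_{i,p}+\sum_{l<p}g_i^{lp}\,q_p^Ty_{i,l}\Big).$$
Only the parts $Py$ contribute to this sum. With $\omega_{lp}=\alpha^2\|L^\dagger g^{lp}\|^2$, substitution yields
$$\sigma_p=\delta_p-\sum_{l\ne p}\omega_{lp}\,\sigma_{\min(l,p)},\qquad\sum_{l\ne p}\omega_{lp}\le\frac{\alpha^2}{\gamma^2}\max_i\|C_iq_p\|^2\le\eta^2\le10^{-4}.$$
Hence $|\sigma_p-\delta_p|\le0.001\|\delta\|$. Combining this with (14) and (15), and decreasing $\bar\delta$ if necessary, proves the second part of (9). ∎
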